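\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Definition]{defi}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\AMI}{\mathrm{AMI}}
\newcommand{\SMI}{\mathrm{SMI}}
\setlist[enumerate]{topsep=2pt,itemsep=0pt,label=\roman*)}

\title{Adjusting and Standardizing Clustering Comparison Measures\\ in Polylogarithmic Time per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting a clustering comparison measure for chance requires its expected value and variance under random permutations of the labels. Romano, Vinh, Bailey and Verspoor obtained both for the Tsallis mutual information $\MI_q$. For partitions of $N$ objects into $r$ and $c$ clusters, their formulas take $O(N\max\{r,c\})$ and $O(rcN^3)$ operations. Later speed-ups change the null model, use Monte Carlo sampling, or are restricted to $q=2$. We show that, for every fixed rational $q>0$ including the Shannon case, and for all cluster sizes, the expected value, the variance and the standardized moments of any fixed order can be computed deterministically to accuracy $\varepsilon$ in $(r+c)\operatorname{polylog}(N/\varepsilon)$ bit operations. For the variance the error is relative. Up to logarithmic factors, the Adjusted and the Standardized Mutual Information therefore cost no more than the mutual information itself. We also improve exact computation, to $O(N\log N)$ arithmetic operations for the expected value and $O(N^{4/3}\log^{2/3}N)$ for the variance. For the general family of measures that are additive over the cells of the contingency table, our exact algorithm for the variance is optimal up to one logarithmic factor.
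\end{abstract}

\section{Introduction}

Two clusterings of a data set agree to some extent even when they are unrelated. Comparison measures are therefore corrected using their distribution under the permutation model, in which labels are shuffled and cluster sizes are kept. Subtracting the expected value leads to the Adjusted Rand Index (ARI) \citep{Hubert85} and the Adjusted Mutual Information (AMI) \citep{Vinh09}. Dividing the difference by the standard deviation leads to the Standardized Mutual Information (SMI), which reduces the bias towards solutions with many clusters \citep{Romano14}.

\citet{Romano16} unified these corrections through the Tsallis mutual information $\MI_q$. Their main result is the analytical computation of the expected value and variance for a family of measures $\mathcal L_\phi$ that contains $\MI_q$. With $N$ objects and partitions into $r$ and $c$ clusters, the expected value takes $O(N\max\{r,c\})$ operations. The variance takes $O(N^3c\max\{r,c\})$, which is $O(rcN^3)$ if the partitions are ordered so that $c\le r$. The second bound is at least cubic in $N$ and can reach order $N^5$.

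Later work has avoided this cost in three ways. \citet{Lazarenko21} replace the random permutation by one random transposition, and obtain a different measure computable in time $O(rc)$. \citet{Klede23a} keep the permutation model and estimate both moments by Monte Carlo sampling; for the expected value they bound the number of samples needed for standard error $\varepsilon$ by $O(rc/\varepsilon^2)$. Finally, the case $q=2$ reduces to pair counting. Its variance has a closed form \citep{Albatineh06}, and \citet{Klede23b} compute $\SMI_2$ in time $O(rc)$. To our knowledge, the bounds of Romano et al.\ have remained the best deterministic ones for the Shannon entropy and for general $q$.

In this work we show that \emph{the corrections can be computed in time linear in the number of clusters and polylogarithmic in both $N$ and $1/\varepsilon$}. The main obstacle is that all pairs of cells of the contingency table are dependent. We expand the measure in falling factorials, whose joint moments split into a row factor and a column factor. This gives new exact formulas. We then group clusters of similar size and replace the measure, on each pair of groups, by a polynomial of logarithmic degree. A lower bound on the variance turns the resulting absolute error into a relative one.

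Several ingredients come from earlier work. The factorial moments of a table with fixed marginals are classical, as are exact moment calculations for Pearson's statistic \citep{Haldane40,Lewis84}. Falling factorials count collisions, and \citet{Gates26} studies information measures built from collision statistics. Treating small and large counts by separate approximations is familiar from entropy estimation \citep{Jiao15,Wu16}. Summarizing a group by its power sums is the idea behind the fast multipole method \citep{Greengard87}.

Our contributions, compared with earlier results in Table~\ref{tbl:survey}, are these:
\begin{itemize}
\item We compute the expected value, the variance and the standardized moments of any fixed order of $\MI_q$ in $(r+c)\operatorname{polylog}(N/\varepsilon)$ bit operations, for all marginals. This is our main result (Theorem~\ref{thm:main}).
\item We compute the expected value of $\MI_q$ exactly in $O(N\log N)$ arithmetic operations, and its variance exactly in $O(N^{4/3}\log^{2/3}N)$ (Theorems~\ref{thm:mean} and~\ref{thm:var}).
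\item We compute the exact variance of an arbitrary measure in $\mathcal L_\phi$ within a logarithmic factor of the time needed to read its table of values (Theorem~\ref{thm:general}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Guarantee & Expected value & Variance\\
\midrule
\citet{Romano14} & exact, Shannon & $O(N\max\{r,c\})$ & $O(rcN^3)$\\
\citet{Romano16} & exact, all $q$ & $O(N\max\{r,c\})$ & $O(rcN^3)$\\
\citet{Klede23a} & Monte Carlo, Shannon & $O(rc/\varepsilon^2)$ samples & sampled\\
\citet{Klede23b} & exact, $q=2$ & $O(rc)$ & $O(rc)$\\
\midrule
This work & exact, all $q$ & $O(N\log N)$ & $O(N^{4/3}\log^{2/3}N)$\\
This work & error $\varepsilon$, rational $q$ & \multicolumn{2}{l}{$(r+c)\operatorname{polylog}(N/\varepsilon)$ for both}\\
\bottomrule
\end{tabular}
\caption{Cost of the moments of $\MI_q$ under the permutation model. The exact results count arithmetic operations. The last row counts bit operations.}\label{tbl:survey}
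\end{table}

\section{Comparing Partitions}

Let $U=\{u_1,\dots,u_r\}$ and $V=\{v_1,\dots,v_c\}$ be partitions of $N\ge2$ objects into nonempty clusters. Their contingency table has entries $n_{ij}=|u_i\cap v_j|$ and marginals $a_i=|u_i|$ and $b_j=|v_j|$. All probabilities refer to the permutation model: $U$ is fixed and the $V$-labels of the objects are permuted uniformly at random. Each $n_{ij}$ is then hypergeometric with mean $a_ib_j/N$. Its support consists of $m_{ij}+1$ consecutive integers starting at $\max\{0,a_i+b_j-N\}$, where
\[
m_{ij}\triangleq\min\{a_i,\,b_j,\,N-a_i,\,N-b_j\}.
\]

\begin{defi}[\citealp{Romano16}]
A measure $S$ belongs to $\mathcal L_\phi$ if $S=\alpha+\beta T$ with $T=\sum_{ij}\phi_{ij}(n_{ij})$, where the numbers $\alpha,\beta$ and the real functions $\phi_{ij}$ are fixed once the marginals are given.
\end{defi}

\noindent Since $E[S]=\alpha+\beta E[T]$ and $\Var(S)=\beta^2\Var(T)$, we work with $T$. We write $(x)_s=x(x-1)\cdots(x-s+1)$ for the falling factorial, $\Delta f(n)=f(n+1)-f(n)$ for the forward difference, and $\|X\|_k=E[|X|^k]^{1/k}$.

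\subsection{Generalized Information Theoretic Measures}

For $q>0$, $q\ne1$, the Tsallis entropy of $U$ is $H_q(U)=\frac1{q-1}\big(1-\sum_i(a_i/N)^q\big)$. We let $H_1$ be the Shannon entropy in nats. The generalized information theoretic (IT) measures are $\MI_q=H_q(U)+H_q(V)-H_q(U,V)$ and $\VI_q=H_q(U)+H_q(V)-2\MI_q$. The second is an affine function of the first, so we only discuss $\MI_q$. Put
\[
\psi(x)=x^q,\quad \beta=\frac1{(q-1)N^q}\quad\text{if }q\ne1,\qquad\qquad
\psi(x)=x\ln x,\quad\beta=\frac1N\quad\text{if }q=1,
\]
with $\psi(0)=0$. With $T=\sum_{ij}\psi(n_{ij})$ we have
\begin{equation}\label{eq:mi}
\MI_q=\beta\Big(T-\sum_i\psi(a_i)-\sum_j\psi(b_j)+\psi(N)\Big).
\end{equation}
Let $\Gamma\triangleq\frac12\big(\sum_i\psi(a_i)+\sum_j\psi(b_j)\big)-E[T]$. The adjusted and standardized measures of \citet{Romano16} are
\begin{align}
\AMI_q&\triangleq\frac{\MI_q-E[\MI_q]}{\frac12(H_q(U)+H_q(V))-E[\MI_q]}=\frac{T-E[T]}{\Gamma},\label{eq:ami}\\
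\SMI_q&\triangleq\frac{\MI_q-E[\MI_q]}{\sqrt{\Var(\MI_q)}}=\sgn(\beta)\,\frac{T-E[T]}{\sqrt{\Var(T)}}.\label{eq:smi}
\end{align}
They are defined when the denominators are nonzero. The case $q=1$ gives AMI and SMI, and $\AMI_2$ is ARI.

\subsection{Measuring Computational Cost}

Sections~\ref{sec:baseline} and~\ref{sec:std} count \emph{arithmetic operations}, as \citet{Romano16} do. Each field operation and each evaluation of $\phi_{ij}$ has unit cost. Polynomials of degree $n$ are multiplied in $O(n\log n)$ operations by the fast Fourier transform. If roots of unity are not available, the bounds grow by at most a factor $\log\log N$ \citep{Cantor91}. Section~\ref{sec:large} counts \emph{bit operations}, and so accounts for rounding and for the length of all intermediate numbers.

\section{Baseline Adjustment}\label{sec:baseline}

We start from two known facts, whose short proofs are included in Appendix~\ref{app} with all the others. Let $w_u\triangleq1/(N)_u$ for $0\le u\le N$, and $w_u\triangleq0$ for $u>N$.

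\begin{restatable}{lem}{lemfact}\label{lem:fact}
Let $(s_{ij})$ be an $r\times c$ array of nonnegative integers with row sums $s_{i\cdot}$, column sums $s_{\cdot j}$ and total $s$. Then
\[
E\Big[\prod_{ij}(n_{ij})_{s_{ij}}\Big]=w_s\prod_i(a_i)_{s_{i\cdot}}\prod_j(b_j)_{s_{\cdot j}}.
\]
\end{restatable}

\noindent To use Lemma~\ref{lem:fact} we expand functions in falling factorials. This is fast interpolation on an arithmetic progression \citep[see][]{Bostan05}.

\begin{restatable}{lem}{leminterp}\label{lem:interp}
Given the values of $f$ at the integers $n_0,\dots,n_0+m$, coefficients $\gamma_0,\dots,\gamma_m$ such that $f(n)=\sum_s\gamma_s(n)_s$ at these integers can be computed in $O((m+1)\log(m+2))$ arithmetic operations.
\end{restatable}

\subsection{Baseline Adjustment for Generalized IT Measures}

Generalized IT measures apply the same function to every cell. In that case each partition enters the expected value only through the numbers
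\[
A_s\triangleq\sum_i(a_i)_s,\qquad B_s\triangleq\sum_j(b_j)_s.
\]

\begin{restatable}{thm}{thmmean}\label{thm:mean}
Let $T=\sum_{ij}\phi(n_{ij})$, and write $\phi(n)=\sum_{s=0}^N\gamma_s(n)_s$ for $0\le n\le N$. Then
\begin{equation}\label{eq:mean}
E[T]=\sum_{s=0}^N\gamma_sw_sA_sB_s .
\end{equation}
This value, and in particular $E[\MI_q]$, can be computed exactly in $O(N\log N)$ arithmetic operations.
\end{restatable}

\section{Standardization of Clustering Comparison Measures}\label{sec:std}

Consider any measure in $\mathcal L_\phi$, and write $\phi_{ij}(n)=\sum_s\gamma_{ijs}(n)_s$ on the support of $n_{ij}$. We attach three polynomials to each cell:
\[
F_{ij}=\sum_s\gamma_{ijs}(a_i)_s(b_j)_sz^s,\qquad
R_{ij}=\sum_s\gamma_{ijs}(b_j)_sz^s,\qquad
C_{ij}=\sum_s\gamma_{ijs}(a_i)_sz^s.
\]
A dot denotes summation over an index, as in $F_{i\cdot}=\sum_jF_{ij}$. Define linear functionals on polynomials by $\Lambda(z^u)=w_u$ and $\Lambda_a(z^u)=(a)_uw_u$.

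\begin{restatable}{lem}{lemvar}\label{lem:var}
For every measure in $\mathcal L_\phi$ we have $E[T]=\Lambda(F_{\cdot\cdot})$ and
\begin{align}
E[T^2]={}&\sum_{ij}E[\phi_{ij}(n_{ij})^2]
+\Lambda\Big(F_{\cdot\cdot}^2-\sum_iF_{i\cdot}^2-\sum_jF_{\cdot j}^2+\sum_{ij}F_{ij}^2\Big)\nonumber\\
&+\sum_i\Lambda_{a_i}\Big(R_{i\cdot}^2-\sum_jR_{ij}^2\Big)
+\sum_j\Lambda_{b_j}\Big(C_{\cdot j}^2-\sum_iC_{ij}^2\Big).\label{eq:second}
\end{align}
\end{restatable}

\noindent The formula of \citet{Romano16} sums over pairs of cells and over three nested hypergeometric variables. Eq.~\eqref{eq:second} instead squares a few polynomials for each cell, row and column.

\paragraph{Computational complexity:} A general $T$ is specified by the values of each $\phi_{ij}$ on the support of $n_{ij}$. The number of these values is $D\triangleq\sum_{ij}(m_{ij}+1)$. Since $m_{ij}+1\le2\min\{a_i,b_j\}$, we have $D\le2N\min\{r,c\}$.

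\begin{restatable}{thm}{thmgeneral}\label{thm:general}
For every measure in $\mathcal L_\phi$, $\Var(T)$ can be computed exactly in $O(D\log N)$ arithmetic operations. If $r,c\ge2$, any algorithm that computes $\Var(T)$ for arbitrary functions $\phi_{ij}$, given by their values, must read all $D$ values.
\end{restatable}

\subsection{Standardization of Generalized IT Measures}

When all cells share one function, the sums over rows and over columns separate. Let
\[
A_{s,t}\triangleq\sum_i(a_i)_s(a_i)_t,\qquad \bar A_{s,t}\triangleq A_sA_t-A_{s,t},
\]
and define $B_{s,t}$ and $\bar B_{s,t}$ in the same way from the $b_j$.

\begin{restatable}{thm}{thmvar}\label{thm:var}
In the setting of Theorem~\ref{thm:mean}, write also $\phi(n)^2=\sum_{s=0}^N\gamma'_s(n)_s$ for $0\le n\le N$. Then
\begin{equation}\label{eq:var}
\Var(T)=\sum_s\gamma'_sw_sA_sB_s
+\sum_{s,t}\gamma_s\gamma_tw_{s+t}\big(\bar A_{s,t}\bar B_{s,t}+A_{s+t}\bar B_{s,t}+\bar A_{s,t}B_{s+t}\big)-E[T]^2 .
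\end{equation}
This value, and in particular $\Var(\MI_q)$, can be computed exactly in $O(N^{4/3}\log^{2/3}N)$ arithmetic operations.
\end{restatable}

\noindent If one partition has a bounded number of clusters, Theorem~\ref{thm:general} gives the better bound $O(N\log N)$. If $q\ge2$ is a fixed integer, then $\gamma_s=\gamma'_s=0$ for $s>2q$, and Eqs.~\eqref{eq:mean} and~\eqref{eq:var} take $O(r+c)$ operations. For $q=2$ they give the known mean and variance of the Rand index.

\section{Large Number of Objects}\label{sec:large}

For general $q$ the exact algorithms still take time at least linear in $N$. Their sums can also contain large terms of alternating sign, so they should not be evaluated in fixed precision. This section removes both drawbacks. Its statements hold for every $N$ and all marginals.

Throughout, $T=\sum_{ij}\psi(n_{ij})$. We fix a rational $q>0$ and an integer $K\ge2$, the highest moment required. Implied constants may depend on $q$ and $K$. Given an accuracy $\varepsilon\in(0,1/2)$, we put $\ell\triangleq\lceil\log_2(N/\varepsilon)\rceil$.

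\subsection{Grouping Clusters by Size}

For integers $0\le g,h\le\log_2N$, define the groups
\[
I_g\triangleq\{i:2^g\le a_i<2^{g+1}\},\qquad J_h\triangleq\{j:2^h\le b_j<2^{h+1}\}.
\]
The expected counts of the cells in $I_g\times J_h$ differ by a factor of at most four. This is close enough for one polynomial to serve all of these cells.

\begin{restatable}{lem}{lemapprox}\label{lem:approx}
For each $g,h$ and each integer $d\ge q+2$, one can compute in $(d+\log N)^{O(1)}$ bit operations a polynomial $P_{gh}$ of degree $O(d)$ with dyadic rational coefficients such that
\[
\|\psi(n_{ij})-P_{gh}(n_{ij})\|_K=O\big(N^{q+1}(7/8)^d\big)\qquad\text{for all }i\in I_g,\ j\in J_h .
\]
\end{restatable}

\noindent We therefore replace $T$ by $\tilde T\triangleq\sum_{g,h}\sum_{i\in I_g,\,j\in J_h}P_{gh}(n_{ij})$. The moments of $\tilde T$ depend on the marginals only through $N$ and a few power sums of each group. They can thus be found without visiting the cells.

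\begin{restatable}{lem}{lemmoments}\label{lem:moments}
If $d=O(\ell)$, the rational numbers $E[\tilde T^k]$, $1\le k\le K$, can be computed exactly from the marginals in $O((r+c)\ell^4)+\ell^{O(1)}$ bit operations.
\end{restatable}

\subsection{Adjustment and Standardization with Guaranteed Accuracy}

Errors in $\AMI_q$ and $\SMI_q$ are amplified when the denominators in Eqs.~\eqref{eq:ami} and~\eqref{eq:smi} are small. The next lemma determines when they vanish, and shows that otherwise they are at least an inverse power of $N$.

\begin{restatable}{lem}{lemlower}\label{lem:lower}
Let $\kappa=|\psi''(1)|/(2N^2)$, which is positive.
\begin{enumerate}
\item $\Var(T)=0$ if one partition has $1$ or $N$ clusters, or if one partition has cluster sizes $(N-1,1)$ and the other has clusters of equal size. In all other cases $\Var(T)\ge\kappa^2/(4N^4)$.
\item $\Gamma=0$ if $r=c=1$ or $r=c=N$. In all other cases $|\Gamma|\ge\kappa/N^2$.
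\end{enumerate}
\end{restatable}

\noindent The three lemmas combine to give our main result.

\begin{restatable}{thm}{thmmain}\label{thm:main}
Fix a rational $q>0$ and an integer $K\ge2$. There is a deterministic algorithm that, given arbitrary marginals in binary and an accuracy $\varepsilon$, uses
\[
O\big((r+c)\log^4(N/\varepsilon)\big)+\log^{O(1)}(N/\varepsilon)
\]
bit operations and returns:
\begin{enumerate}
\item $E[\MI_q]$ with absolute error at most $\varepsilon$;
\item $\Var(\MI_q)$ with relative error at most $\varepsilon$;
\item if the variance is nonzero, $E[\SMI_q^k]$ for $1\le k\le K$, each with absolute error at most $\varepsilon$.
\end{enumerate}
\end{restatable}

\begin{restatable}{cor}{cormain}\label{cor:main}
Let a contingency table be given by the list of its $\nu$ nonzero entries. Whenever they are defined, $\AMI_q$ and $\SMI_q$ can be computed with absolute error at most $\varepsilon$ in $O(\nu\ell^4)+\ell^{O(1)}$ bit operations. In particular, this holds for the Shannon AMI and SMI.
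\end{restatable}

\noindent Here $\nu\le\min\{rc,N\}$. Up to logarithmic factors, the cost is that of reading the table.

\paragraph{Statistical inference:} Let $x>0$ be the observed value of $\SMI_q$. \citet{Romano16} bound the $p$-value of the permutation test of independence by $1/(1+x^2)$. For every even $k$, Markov's inequality applied to $(1+x\,\SMI_q)^k$ gives
\[
P(\SMI_q\ge x)\le\frac{1}{(1+x^2)^k}\sum_{t=0}^k\binom kt x^tE[\SMI_q^t].
\]
Their bound is the case $k=2$. Theorem~\ref{thm:main} supplies the moments for any fixed $k$, so the minimum of these bounds over even $k\le K$ can be used instead.

\section{Conclusion}

We have shown that the moments needed to adjust and standardize generalized IT measures can be computed deterministically, with guaranteed accuracy, in polylogarithmic time per cluster. The null model is unchanged and the marginals are arbitrary. For exact computation, the variance of $\MI_q$ takes $O(N^{4/3}\log^{2/3}N)$ arithmetic operations in place of $O(rcN^3)$, and the cost for a general measure in $\mathcal L_\phi$ is determined up to a logarithmic factor. These are complexity results. The constants in Lemma~\ref{lem:approx} are large and have not been optimized, and we report no experiments. We do not know whether the exponent $4/3$ in Theorem~\ref{thm:var} can be lowered to $1$.

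\appendix
\section{Theorem Proofs}\label{app}

\lemfact*
\begin{proof}[Proof of Lemma~\ref{lem:fact}]
If $s>N$, then some $s_{ij}$ exceeds $n_{ij}$ and both sides vanish. Otherwise take $s$ positions and assign $s_{ij}$ of them to cell $(i,j)$. The product $\prod_{ij}(n_{ij})_{s_{ij}}$ counts the ways to fill the positions with distinct objects, each lying in the cell of its position. There are $\prod_i(a_i)_{s_{i\cdot}}$ fillings by distinct objects with the required $U$-labels. Each of them has the required $V$-labels with probability $\prod_j(b_j)_{s_{\cdot j}}/(N)_s$.
\end{proof}

\leminterp*
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Newton's formula gives $f(n)=\sum_{t=0}^m\delta_t(n-n_0)_t$ with $\delta_t=\Delta^tf(n_0)/t!$. Vandermonde's identity gives $(n-n_0)_t=\sum_s\binom ts(n)_s(-n_0)_{t-s}$. Hence
\[
\delta_t=\sum_{k=0}^t\frac{f(n_0+k)}{k!}\,\frac{(-1)^{t-k}}{(t-k)!},\qquad
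s!\,\gamma_s=\sum_{t=s}^m t!\,\delta_t\,\frac{(-n_0)_{t-s}}{(t-s)!}.
\]
The first sum is a convolution, and so is the second after reversing the sequence $t!\,\delta_t$. The sequences involved are formed in $O(m+1)$ operations.
\end{proof}

\thmmean*
\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By Lemma~\ref{lem:fact}, $E[(n_{ij})_s]=w_s(a_i)_s(b_j)_s$. Summing over $i$, $j$ and $s$ gives Eq.~\eqref{eq:mean}. Since $(a_i)_s=0$ for $s>a_i$, all the $A_s$ are obtained in $O(N+\sum_ia_i)=O(N)$ operations, and likewise the $B_s$. The $w_s$ take $O(N)$ operations, and the $\gamma_s$ take $O(N\log N)$ by Lemma~\ref{lem:interp}.
\end{proof}

\lemvar*
\begin{proof}[Proof of Lemma~\ref{lem:var}]
The formula for $E[T]$ follows from $E[(n_{ij})_s]=w_s(a_i)_s(b_j)_s$. For $E[T^2]$ we sum $E[\phi_{ij}(n_{ij})\phi_{i'j'}(n_{i'j'})]$ over ordered pairs of cells, using Lemma~\ref{lem:fact}.

\smallskip\noindent\textbf{Case 1:} $i'=i$ and $j'=j$. These pairs give the first term of Eq.~\eqref{eq:second}.

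\smallskip\noindent\textbf{Case 2:} $i'\ne i$ and $j'\ne j$. Here $E[(n_{ij})_s(n_{i'j'})_t]=w_{s+t}(a_i)_s(a_{i'})_t(b_j)_s(b_{j'})_t$, so the pair contributes $\Lambda(F_{ij}F_{i'j'})$. Inclusion--exclusion on the conditions $i'=i$ and $j'=j$ gives
\[
\sum_{i\ne i',\,j\ne j'}F_{ij}F_{i'j'}=F_{\cdot\cdot}^2-\sum_iF_{i\cdot}^2-\sum_jF_{\cdot j}^2+\sum_{ij}F_{ij}^2 .
\]

\smallskip\noindent\textbf{Case 3:} $i'=i$ and $j'\ne j$. Here $E[(n_{ij})_s(n_{ij'})_t]=w_{s+t}(a_i)_{s+t}(b_j)_s(b_{j'})_t$, so the pair contributes $\Lambda_{a_i}(R_{ij}R_{ij'})$. Moreover $\sum_{j\ne j'}R_{ij}R_{ij'}=R_{i\cdot}^2-\sum_jR_{ij}^2$.

\smallskip\noindent\textbf{Case 4:} $i'\ne i$ and $j'=j$. This is Case 3 with rows and columns exchanged.
\end{proof}

\thmgeneral*
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:interp} to $\phi_{ij}$ and to $\phi_{ij}^2$ on the support of $n_{ij}$. Over all cells this takes $O(D\log N)$ operations. The expansion of $\phi_{ij}^2$ and Lemma~\ref{lem:fact} give $E[\phi_{ij}(n_{ij})^2]$ in $O(m_{ij}+1)$ further operations.

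The polynomials $F_{ij}$, $R_{ij}$ and $C_{ij}$ have degree at most $m_{ij}$, and the degree of a sum is at most the largest degree of its terms. So the polynomials squared in Eq.~\eqref{eq:second} have $O(D)$ coefficients in total. They are formed in $O(D)$ operations and squared in $O(D\log N)$. Applying $\Lambda$ or $\Lambda_a$ takes time linear in the number of coefficients, because each weight is obtained from the previous one in $O(1)$ operations.

For the lower bound let $r,c\ge2$, so that every $m_{ij}\ge1$. Fix all values except one, say $\phi_{ij}(n)$ with $n$ in the support of $n_{ij}$. Then $\Var(T)$ is a quadratic function of this value with leading coefficient $P(n_{ij}=n)(1-P(n_{ij}=n))>0$. Hence the other values never determine $\Var(T)$.
\end{proof}

\thmvar*
\begin{proof}[Proof of Theorem~\ref{thm:var}]
Take $\gamma_{ijs}=\gamma_s$ in the proof of Lemma~\ref{lem:var}, and note that $\bar A_{s,t}=\sum_{i\ne i'}(a_i)_s(a_{i'})_t$. Case 1 gives the first sum in Eq.~\eqref{eq:var}, by Theorem~\ref{thm:mean} applied to $\phi^2$. Cases 2, 3 and 4 give the three products in the second sum.

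For the complexity we evaluate Eq.~\eqref{eq:second}. Its first term and $E[T]$ take $O(N\log N)$ operations by Theorem~\ref{thm:mean}.

The polynomial $R_{ij}$ now depends only on $j$ and has degree at most $b_j$. Thus $R_{i\cdot}^2-\sum_jR_{ij}^2$ is the same for all $i$, and is found in $O(N\log N)$ operations. We apply to it the single functional $\sum_i\Lambda_{a_i}$, which sends $z^u$ to $A_uw_u$. The term with $C_{ij}$ is symmetric. Next,
\[
F_{\cdot\cdot}=\sum_s\gamma_sA_sB_sz^s,\qquad F_{i\cdot}=\sum_s\gamma_s(a_i)_sB_sz^s,\qquad F_{\cdot j}=\sum_s\gamma_sA_s(b_j)_sz^s
\]
have degrees at most $N$, $a_i$ and $b_j$. Their contributions therefore take $O(N\log N)$ operations in total.

It remains to compute $\sum_{ij}\Lambda(F_{ij}^2)$. Fix an integer $1\le L\le N$, and call a cluster large if it has more than $L$ objects. There are at most $N/L$ large rows, and $\deg F_{ij}\le\min\{a_i,b_j\}$. Treating one at a time the cells whose row and column are both large thus takes $O\big((N/L)\sum_jb_j\log N\big)=O(N^2L^{-1}\log N)$ operations.

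For all other cells $\deg F_{ij}\le L$. Their total contribution is
\begin{equation}\label{eq:small}
\sum_{s,t=0}^L\gamma_s\gamma_tw_{s+t}\big(A_{s,t}B_{s,t}-A^{>}_{s,t}B^{>}_{s,t}\big),
\end{equation}
where $A^>_{s,t}$ and $B^>_{s,t}$ are the sums $A_{s,t}$ and $B_{s,t}$ restricted to large clusters. From $a-t=(a-s)+(s-t)$ we get $(a)_s(a)_{t+1}=(a)_{s+1}(a)_t+(s-t)(a)_s(a)_t$. Hence
\[
A_{s,0}=A_s,\qquad A_{s,t+1}=A_{s+1,t}+(s-t)A_{s,t}.
\]
This yields all $A_{s,t}$ with $s+t\le2L$ in $O(N+L^2)$ operations. The other three arrays satisfy the same recurrence, so the sum \eqref{eq:small} takes $O(N+L^2)$ operations.

The total is $O(N\log N+N^2L^{-1}\log N+L^2)$. We take $L=\min\{N,\lceil(N^2\log N)^{1/3}\rceil\}$.
\end{proof}

\lemapprox*
\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\lambda=2^{g+h+2}/N$, so that $\lambda\le4N$. For $i\in I_g$ and $j\in J_h$, put $X=n_{ij}$ and $\mu=a_ib_j/N$. Then $\lambda/4\le\mu\le\lambda$. By Theorem 4 of \citet{Hoeffding63}, the expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement. Hence, for all real $\theta$,
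\begin{equation}\label{eq:mgf}
E[e^{\theta X}]\le\Big(1+\frac{b_j}N(e^\theta-1)\Big)^{a_i}\le\exp\big(\mu(e^\theta-1)\big).
\end{equation}
Put $d'=400\cdot5^Kd$. We first construct a real polynomial $P$ of degree less than $d'$ that depends on the cell only through $\lambda$, and then round it.

\smallskip\noindent\textbf{Case 1:} $\lambda<256Kd$.

Let $P(n)=\sum_{s<d'}\Delta^s\psi(0)\binom ns$. On $\{0,\dots,N\}$ we have $0\le\psi\le N^{q+1}$, so $|\Delta^s\psi(0)|\le2^sN^{q+1}$ for $s\le N$. For integers $0\le n\le N$, Newton's formula gives
\[
|\psi(n)-P(n)|\le N^{q+1}\sum_{s\ge d'}2^s\binom ns\le N^{q+1}2^{-d'}\sum_{s\ge0}4^s\binom ns=N^{q+1}2^{-d'}5^n .
\]
Eq.~\eqref{eq:mgf} with $e^\theta=5^K$ gives $\|5^X\|_K\le\exp(5^K\lambda/K)\le\exp(256\cdot5^Kd)\le2^{370\cdot5^Kd}$. Therefore $\|\psi(X)-P(X)\|_K\le N^{q+1}2^{-d}$.

\smallskip\noindent\textbf{Case 2:} $\lambda\ge256Kd$.

Let $P$ be the Taylor polynomial of $\psi$ at $\lambda$ with the terms of degree less than $d$. Write $\psi(1+y)=\sum_tf_ty^t$. If $q\ne1$, then $f_t=\binom qt=O(t^{-q-1})$. If $q=1$, then $|f_t|=1/(t(t-1))$ for $t\ge2$. In both cases $M=\sum_t|f_t|$ is finite, and by continuity the expansion holds on all of $[-1,1]$.

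Let $\rho(y)=\psi(1+y)-\sum_{t<d}f_ty^t$. We claim that
\[
|\rho(y)|\le M|y|^d\qquad\text{for all }y\ge-1 .
\]
For $|y|\le1$ this follows from the series. For $y>1$, Lagrange's form of the remainder gives $\rho(y)=f_d(1+\xi)^{q-d}y^d$ for some $\xi>0$, and the claim follows because $d>q$.

Put $Y=X/\lambda-1$. We have $\psi(X)=\lambda^q\psi(1+Y)$ if $q\ne1$. If $q=1$ there is an additional term $X\ln\lambda$, which is linear and so is reproduced exactly by $P$. In both cases $\psi(X)-P(X)=\lambda^q\rho(Y)$. With $k=Kd$ we obtain
\[
\|\psi(X)-P(X)\|_K\le M\lambda^q\,\|Y\|_k^d .
\]
Let $\theta=\sqrt{k/\lambda}\le1/16$. Since $e^x-1-x\le x^2$ for $|x|\le1$, Eq.~\eqref{eq:mgf} at $\pm\theta$ gives $E[e^{\theta|X-\mu|}]\le2e^{\lambda\theta^2}=2e^k$. The inequality $|x|^k\le(k/(e\theta))^ke^{\theta|x|}$ then gives $E[|X-\mu|^k]\le2(k\lambda)^{k/2}$. Hence $\|X-\mu\|_k\le2\sqrt{k\lambda}\le\lambda/8$, and
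\[
\|Y\|_k\le\Big(1-\frac\mu\lambda\Big)+\frac{\|X-\mu\|_k}\lambda\le\frac34+\frac18=\frac78 .
\]
Therefore $\|\psi(X)-P(X)\|_K\le M(4N)^q(7/8)^d$.

\smallskip\noindent\textbf{Rounding.} Each monomial coefficient of $P$ is a linear combination of $\psi(0),\dots,\psi(d'-1)$ in Case 1, and of $\lambda^q$ and $\ln\lambda$ in Case 2. The weights are explicit rationals with $(d+\log N)^{O(1)}$ bits. Logarithms and fixed rational powers of rationals are computable in time polynomial in their length and in the number of bits required. So in $(d+\log N)^{O(1)}$ bit operations we can approximate each coefficient by a dyadic rational within $2^{-d}/(d'N^{d'})$. The resulting polynomial $P_{gh}$ differs from $P$ by at most $2^{-d}$ on $[0,N]$.
\end{proof}

\lemmoments*
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
There are $O(\ell^2)$ polynomials $P_{gh}$, of degree less than $d'=O(\ell)$, and they are computed in $\ell^{O(1)}$ bit operations. We also compute the power sums
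\begin{equation}\label{eq:power}
\sum_{i\in I_g}a_i^s,\qquad\sum_{j\in J_h}b_j^s\qquad(0\le s\le Kd')
\end{equation}
for all groups. Each cluster needs $O(\ell)$ multiplications of an $O(\ell^2)$-bit integer by an $O(\ell)$-bit integer, and as many additions. This takes $O((r+c)\ell^4)$ bit operations. The marginals are not used again.

Expand $E[\tilde T^k]$ as a sum over sequences of cells $(i_1,j_1),\dots,(i_k,j_k)$. The \emph{type} of a sequence consists of:
\begin{itemize}
\item the partition $\pi$ of $\{1,\dots,k\}$ given by equality of row indices, and for each block $G\in\pi$ the index $g_G$ of the group containing its row $i_G$;
\item the partition $\sigma$ given by equality of column indices, and for each block $H\in\sigma$ the index $h_H$ of the group containing its column $j_H$.
\end{itemize}
There are $O(\ell^{2K})$ types. The sequences of a given type are obtained by choosing pairwise distinct rows $i_G\in I_{g_G}$ and, independently, pairwise distinct columns $j_H\in J_{h_H}$.

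Fix a type. The term of a sequence of this type is
\[
E\Big[\prod_{G\in\pi,\,H\in\sigma}P_{g_Gh_H}(n_{i_Gj_H})^{|G\cap H|}\Big],
\]
and the cells $(i_G,j_H)$ are distinct. Expand each factor in falling factorials and apply Lemma~\ref{lem:fact}. The term becomes a polynomial in the at most $2K$ variables $a_{i_G}$ and $b_{j_H}$. Its total degree is at most $Kd'$ in the row variables, and at most $Kd'$ in the column variables. Its coefficients are the same for all sequences of the type. They are rationals with $\ell^{O(1)}$ bits and have a common denominator, namely a power of two times $(N)_{\min\{N,Kd'\}}$. As $K$ is fixed, the polynomial can be written out in monomials in $\ell^{O(1)}$ bit operations.

The sum of one monomial over all sequences of the type is a row sum times a column sum. If $a_{i_G}$ has exponent $e_G$, let $x_G(i)=a_i^{e_G}$ for $i\in I_{g_G}$, and $x_G(i)=0$ otherwise. By M\"obius inversion on the lattice of set partitions \citep{Rota64}, the row sum is
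\[
\sum_{(i_G)\text{ distinct}}\ \prod_{G\in\pi}x_G(i_G)
=\sum_\tau\prod_{Q\in\tau}\Big((-1)^{|Q|-1}(|Q|-1)!\sum_{i=1}^r\prod_{G\in Q}x_G(i)\Big),
\]
where $\tau$ ranges over the partitions of the set of blocks of $\pi$. The inner sum over $i$ is zero unless all $G\in Q$ have the same group, and then it is one of the power sums \eqref{eq:power}. The number of $\tau$ is bounded in terms of $K$. The column sum is treated in the same way. Thus each monomial of each type costs $\ell^{O(1)}$ bit operations, and there are $\ell^{O(1)}$ of them in total.
\end{proof}

\lemlower*
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For $x>0$ we have $\psi''(x)=\psi''(1)x^{q-2}$, where $\psi''(1)=q(q-1)$ if $q\neq1$ and $\psi''(1)=1$ if $q=1$. Replacing $\psi$ by $-\psi$ changes neither $\Var(T)$ nor $|\Gamma|$, so we may assume $\psi''>0$. For integers $0\le n\le N-2$,
\[
\Delta^2\psi(n)=\int_0^1\!\!\int_0^1\psi''(n+x+y)\,dx\,dy .
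\]
For $n=0$ this follows by letting a real $n>0$ tend to $0$, since $(x+y)^{q-2}$ is integrable on the square. On at least half of the square $n+x+y\in[1,N]$, and there $\psi''\ge\psi''(1)N^{-2}$. Hence
\begin{equation}\label{eq:convex}
\Delta^2\psi(n)\ge\kappa\qquad(0\le n\le N-2).
\end{equation}
We prove point \emph{i)} in two cases.

\smallskip\noindent\textbf{Case 1:} both partitions have a cluster of size between $2$ and $N-2$.

None of the listed exceptions applies. Let these clusters be $u_1$ and $v_1$. Fix distinct objects $x,x'\in u_1$ and $y,y'\notin u_1$. Let $T_1$ be the value of $T$ after exchanging the $V$-labels of $x$ and $y$. Let $T_2$ be its value after exchanging those of $x'$ and $y'$, and $T_{12}$ its value after both exchanges. All three have the same distribution as $T$. So $W=T_{12}-T_1-T_2+T$ satisfies $E[W^2]\le16\Var(T)$.

Consider the event that $x,x'\in v_1$ and $y,y'\notin v_1$. Its probability is $(b_1)_2(N-b_1)_2/(N)_4\ge4/N^4$. On this event let $y\in u_i\cap v_j$, so that $i,j\ne1$. The first exchange subtracts one from cells $(1,1)$ and $(i,j)$, and adds one to cells $(1,j)$ and $(i,1)$. The second exchange acts in the same way, with the cell of $y'$ in place of $(i,j)$. In each exchange, a changed cell increases if and only if exactly one of its indices is $1$.

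A cell changed by both exchanges therefore moves twice in the same direction, and contributes $\Delta^2\psi(n)$ to $W$ for some $0\le n\le N-2$. Every other cell contributes zero. Cell $(1,1)$ is changed by both, so $W\ge\kappa$ on the event. Hence $16\Var(T)\ge4\kappa^2/N^4$.

\smallskip\noindent\textbf{Case 2:} one partition, say $U$, has all its cluster sizes in $\{1,N-1,N\}$.

If $r=1$ or $r=N$, then $T$ is constant. Otherwise $U$ has sizes $(N-1,1)$. With probability $b_j/N$ its singleton lies in $v_j$, and then
\[
T=\psi(1)+\sum_{j'}\psi(b_{j'})-\Delta\psi(b_j-1).
\]
If all $b_j$ are equal, $T$ is constant. If not, none of the exceptions applies. By Eq.~\eqref{eq:convex}, $T$ then takes two values at distance at least $\kappa$, each with probability at least $1/N$. With $T'$ an independent copy of $T$, we get $\Var(T)=\frac12E[(T-T')^2]\ge\kappa^2/N^2$.

\smallskip
For point \emph{ii)}, let $m,n\ge0$ be integers with $m+n\le N$. Since $\psi(0)=0$,
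\[
\psi(m+n)-\psi(m)-\psi(n)=\sum_{s=0}^{m-1}\sum_{t=0}^{n-1}\Delta^2\psi(s+t)\ge\kappa mn .
\]
By induction, $\psi(a_i)-\sum_j\psi(n_{ij})\ge\kappa\sum_{j<j'}n_{ij}n_{ij'}$, and likewise for columns. Summing gives $\Gamma\ge\frac\kappa2E[Z]$, where $Z$ counts the pairs of objects that share a cluster in exactly one of $U$ and $V$. The probability that a given pair is counted is an integer multiple of $1/\binom N2$. So either $E[Z]\ge2/N^2$, which gives the bound, or $E[Z]=0$. The latter means that $V=U$ under every permutation. This happens exactly when $r=c=1$ or $r=c=N$, and then $\Gamma=0$.
\end{proof}

\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega\ge1$ be a constant, to be chosen in terms of $q$ and $K$. There are at most $N^2$ cells, so Lemma~\ref{lem:approx} and the triangle inequality give
\[
\eta\triangleq\|T-\tilde T\|_K=O\big(N^{q+3}(7/8)^d\big).
\]
Choose $d=O(\ell)$ so that $\eta\le2^{-\omega\ell}$. By Lemma~\ref{lem:moments}, the mean of $\tilde T$ and its central moments up to order $K$ are computed exactly within the stated time.

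Put $X=T-E[T]$ and $\tilde X=\tilde T-E[\tilde T]$. Then $|E[T]-E[\tilde T]|\le\eta$ and $\|X-\tilde X\|_K\le2\eta$. Since $0\le\psi(n)\le nN^q$ for integers $0\le n\le N$, we have $0\le T\le N^{q+1}$. Hence $\|X\|_K$ and $\|\tilde X\|_K$ are at most $N^{q+1}+2$. Factoring $X^k-\tilde X^k$ and applying H\"older's inequality gives
\[
\big|E[X^k]-E[\tilde X^k]\big|\le2k\eta\,(N^{q+1}+2)^{k-1}\qquad(1\le k\le K).
\]
We also evaluate $\beta$, $\psi(N)$ and all $\psi(a_i)$ and $\psi(b_j)$ within $2^{-\omega\ell}$. Each takes $O(\ell^3)$ bit operations, by bisection for a root, or by the power series of the logarithm after extracting a power of two.

The three outputs are
\[
\beta\Big(E[T]-\sum_i\psi(a_i)-\sum_j\psi(b_j)+\psi(N)\Big),\qquad
\beta^2E[X^2],\qquad
\frac{\sgn(\beta)^kE[X^k]}{E[X^2]^{k/2}} .
\]
Every quantity in these expressions has magnitude at most $N^{O(1)}$ and is known within $N^{O(1)}2^{-\omega\ell}$. Whether the variance is zero is read off the marginals by Lemma~\ref{lem:lower}. If it is, we return $0$ in point \emph{ii)}. If it is not, the same lemma gives $E[X^2]\ge N^{-O(1)}$, and also $|\beta|\ge N^{-O(1)}$. Evaluating the expressions with $O(\ell)$ bits of precision therefore gives absolute error at most $N^{O(1)}2^{-\omega\ell}$ in points \emph{i)} and \emph{iii)}, and relative error of the same form in point \emph{ii)}. None of the exponents of $N$ depends on $\omega$. Since $2^{-\ell}\le\varepsilon/N$, a large enough $\omega$ makes all errors at most $\varepsilon$.
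\end{proof}

\cormain*
\begin{proof}[Proof of Corollary~\ref{cor:main}]
The marginals are obtained from the list, and $r+c\le2\nu$. Run the algorithm of Theorem~\ref{thm:main} with $K=2$, and also evaluate $\psi$ within $2^{-\omega\ell}$ at the $\nu$ nonzero entries. This gives the observed $T$, as well as $E[T]$, $\Var(T)$ and $\Gamma$, within $N^{O(1)}2^{-\omega\ell}$. The numerators in Eqs.~\eqref{eq:ami} and~\eqref{eq:smi} have magnitude at most $N^{q+1}$. By Lemma~\ref{lem:lower}, the denominators have magnitude at least $N^{-O(1)}$ when they are nonzero. A large enough $\omega$ again gives error at most $\varepsilon$.
\end{proof}

\end{document}
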